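# Recovering the Market Portfolio from Equity Returns: An Exact Minimax Limit in the Spike Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-factor spike model the principal eigenportfolio recovers the market betas. We determine how well any method can recover the relative capitalizations. We consider $N$ stocks with Gaussian returns over $T$ days, with nonzero residual eigenvalues bounded above and below. The market portfolio has constant weights and effectively at most $K=o(N)$ holdings. When $T$ is proportional to $N$, returns determine the market weights up to an angle of order $\sqrt{K/N}$, and more returns data cannot improve this order. For shorter windows we find the exact limit of the minimax angle between risk-adjusted weights, assuming that $K\to\infty$, that no stock dominates, and that residuals are independent apart from the constraint that the market has no residual. If $T/(K\log(N/K))\to\tau$, this angle solves
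$$\theta+\sin\theta\cos\theta=\min\{\sqrt{2/\tau},\ \pi/2\}.$$
Thus for $\tau\le 8/\pi^2$ every estimator is asymptotically orthogonal to the market portfolio in the worst case, even if it is given the betas and the index returns. A penalized likelihood search over the residuals of the principal eigenportfolio attains the bound from returns alone.

**Key words.** eigenportfolios, market portfolio, minimax lower bounds, negative spikes

**MSC codes.** 62C20, 62H25, 91G10

## 1. Introduction

Avellaneda, Healy, Papanicolaou, and Papanicolaou (2022) prove that the top eigenvector of the returns' correlation matrix estimates the market betas divided by volatility. Their model regresses each stock on the capitalization weighted portfolio and assumes that the residual spectrum stays bounded. In this paper we ask how far that result can be taken: can returns also reveal what the market portfolio holds?

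The principal eigenportfolio cannot do this in a concentrated market, because it spreads its weight over all the stocks. The information is nevertheless in the model. The market is a portfolio of the same stocks, so its own residual is zero, and its weights form a null vector of the residual covariance. With a bounded residual spectrum, this forces an outlier at the *bottom* of the correlation spectrum. We show that the corresponding eigenportfolio recovers the relative capitalizations when $N/T$ tends to a limit below one.

In practice the window is much shorter than the number of stocks, and many portfolios have zero residual in sample. Our main result gives, for Gaussian returns and the simplest admissible residual covariance, the exact window length at which recovery begins and the exact worst-case error beyond it.

### 1.1. Background

That the market's own residual must vanish was noted by Fama (1968). Malevergne and Sornette (2007) review this self-consistency condition, and Malevergne, Santa-Clara, and Sornette (2009) show that concentration can create an additional factor. Kakushadze and Yu (2018) construct benchmarks from prescribed betas by inverting a covariance model. Errors in the *leading* eigenvectors for short windows are studied by Goldberg, Papanicolaou, and Shkolnik (2022), Bernstein et al. (2026), and Gurdogan and Shkolnik (2026).

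Statistically, our problem is to estimate an approximately sparse null vector, that is, a negative spike of maximal strength. For leading eigenvectors in $\ell_q$ balls, minimax rates without sharp constants are given by Vu and Lei (2012) and Birnbaum et al. (2013). Their lower bounds use divergences between individual models, whereas here the residual laws of different markets are mutually singular. For negative spikes, Perry et al. (2018) study detection, and Brennan and Bresler (2020) and Kelner et al. (2024) study computational hardness.

The closest results with sharp constants concern regression. Donoho et al. (2011) find the worst-case error of $\ell_1$-penalized least squares over $\ell_q$ balls. Reeves, Xu, and Zadik (2019) find the information threshold for binary sparse signals, and Luneau, Barbier, and Macris (2020) allow finitely many amplitudes. Our problem has no response variable, the infimum is over all estimators, and the hardest signal uses an unbounded number of scales.

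Several tools are borrowed. Placing one coefficient in each of many blocks, with decaying amplitudes, comes from sparse superposition codes (Joseph and Barron (2014)). Do Ba et al. (2010) superpose scales to prove lower bounds for sparse recovery. We bound each block with the soft covering estimate of Hayashi (2006), and our estimator uses a description length penalty as in Barron and Cover (1991).

### 1.2. Contributions of this paper

The main contribution is Theorem 3.1, which gives the limiting minimax angle and the threshold $T\sim(8/\pi^2)K\log(N/K)$ under Conditions 2.1 and 3.1. To our knowledge the formula and the threshold are new, even for the null vector problem without a market factor. The lower bound allows the estimator to know the betas, the residual scales, and the index returns. The matching estimator uses none of these.

Theorem 2.1 treats general residual covariances in the regime of Avellaneda et al. (2022), where $N/T$ has a positive finite limit. There the optimal angle has order $\sqrt{K/N}$.

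Section 2 presents the model and Theorem 2.1. Section 3 presents the exact limit, the hardest capital distribution, and the estimator. Section 4 concludes. The longer proofs are in Appendices A, B, and C.

## 2. The last eigenportfolio

We write $*$ for transpose, $\|\cdot\|$ for the Euclidean or operator norm, and
$$\angle(x,y)=\arccos\frac{|x^*y|}{\|x\|\|y\|},\qquad \angle(0,y)=\frac\pi2 .$$
Let $Y$ be the $N\times T$ matrix of demeaned returns, $h$ the diagonal matrix of sample standard deviations, and $R=h^{-1}Y$. The correlation matrix $\widehat\rho=RR^*/(T-1)$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ and unit eigenvectors $U^1,\dots,U^N$. The $i$th eigenportfolio is proportional to $h^{-1}U^i$.

The demeaned returns of the principal eigenportfolio are proportional to the top right singular vector $V^1$ of $R$. Put
$$\Pi_0=I-\mathbf 1\mathbf 1^*/T,\qquad \widehat\Pi=\Pi_0-V^1(V^1)^* .$$
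Then $Y\widehat\Pi$ contains the residuals from regressing each stock on the principal eigenportfolio.

### 2.1. The spike model and the market weights

Let $w\ge0$, with $\mathbf 1^*w=1$, be the market weights, held constant over the window. The model is
$$r(t)=r_0\mathbf 1+\beta\,(r_m(t)-r_0)+\epsilon(t),\qquad r_m(t)=w^*r(t).\tag{1}$$
The inverse Herfindahl index $\|w\|^{-2}$ is the market's effective number of holdings. Fix a constant $\kappa\ge4$.

**Condition 2.1.**

1. *The pairs $(r_m(t),\epsilon(t))$ are i.i.d. Gaussian, and $\epsilon(t)\sim\mathcal N(0,\Omega)$ is independent of $r_m(t)$.*
2. *The variances of $r_m(t)$ and of each $r_i(t)$ lie in $[\kappa^{-1},\kappa]$. Also $w^*\beta=1$ and $\|\beta\|^2\ge N/\kappa$.*
3. *$\Omega w=0$, and the other $N-1$ eigenvalues of $\Omega$ lie in $[\kappa^{-1},\kappa]$.*

The identities $w^*\beta=1$ and $\Omega w=0$ are forced by (1), and part 2 gives $|\beta_i|\le\kappa$. The diverging spike and the bounded residual spectrum are the hypotheses of Avellaneda et al. (2022). We have added normality, comparable volatilities, and a lower bound on the nonzero residual eigenvalues.

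Let $\Sigma=\mathrm{var}(r_m)\beta\beta^*+\Omega$. The vector $z=w-\beta/\|\beta\|^2$ is orthogonal to $\beta$, and
$$z^*\Sigma z=\frac{\beta^*\Omega\beta}{\|\beta\|^4},\qquad \|z\|^2=\|w\|^2-\|\beta\|^{-2}.$$
Hence, if $\|w\|^{-2}\le K=o(N)$,
$$\lambda_{\min}(\Sigma)\le\frac{\|\Omega\|}{\|\beta\|^2\|w\|^2-1}=O(K/N).\tag{2}$$
This is the outlier at the bottom of the spectrum.

*Remark 2.1.* It matters that the factor in (1) is the market portfolio itself. With a latent factor and independent residuals, $w$ does not enter the law of returns and cannot be recovered. If those residuals have variances bounded below, (2) shows that such a model does not satisfy Condition 2.1 for a concentrated market.

### 2.2. Recovery in the large data limit

Define the constrained last eigenportfolio by
$$u^\circ\in\arg\min\big\{\|\widehat\Pi Y^*u\|:\ u\ge0,\ \|u\|=1,\ \|u\|_1^2\le K\big\}.\tag{3}$$

**Theorem 2.1.** *Consider markets that satisfy Condition 2.1 and $\|w\|^{-2}\le K$, where $2\le K=o(N)$.*

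1. *If $N/T\to\eta\in(0,\infty)$, then $\angle(u^\circ,w)=O_P(\sqrt{K/N})$, whereas $\angle(h^{-1}U^1,w)\to\pi/2$ in probability.*
2. *If also $\eta<1$, then $\angle(h^{-1}U^N,w)=O_P(\sqrt{K/N})$.*
3. *There are two such markets with the same law of stock returns whose weights satisfy $\tan\angle(w,w')=\frac12\sqrt{\lfloor K\rfloor/N}$. Hence no estimator based on stock returns improves the order $\sqrt{K/N}$, whatever the value of $T$.*

*Proof.* See Appendix A. ∎

## 3. Short windows

### 3.1. The minimax angle

For an exact constant we specify the residual covariance. We take independent shocks with unknown standard deviations $d_i$ and condition them on $w^*\epsilon(t)=0$. Fix a sequence $b_N\to0$ with $b_N^2K\to\infty$.

**Condition 3.1.** *There is a positive diagonal matrix $d$, with $d_i^2\in[\kappa^{-1},\kappa]$, such that*
$$\Omega=d(I-vv^*)d,\qquad v=\frac{dw}{\|dw\|},\qquad \|v\|_1^2\le K,\qquad \|v\|_\infty\le b_N .$$

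By interlacing, this $\Omega$ satisfies part 3 of Condition 2.1. The vector $v$ holds the risk-adjusted capitalizations, and the last inequality says that no stock dominates. If the $d_i$ are equal, then $\|v\|_1^2=\|w\|^{-2}$.

Define
$$\mathcal R(N,K,T)=\inf_{\widehat w}\ \sup\ \mathbb E\,\angle(d\widehat w,dw).$$
The supremum is over markets satisfying Conditions 2.1 and 3.1, and the infimum is over all functions of $r(1),\dots,r(T)$.

**Theorem 3.1.** *Suppose that $K\to\infty$, $K/N\to0$, and*
$$\frac{T}{K\log(N/K)}\to\tau\in[0,\infty].$$
*Then $\mathcal R(N,K,T)\to\theta(\tau)$, the unique solution in $[0,\pi/2]$ of*
$$\theta+\sin\theta\cos\theta=\min\Big\{\sqrt{2/\tau},\ \frac\pi2\Big\}.\tag{4}$$
*The limit is unchanged if the estimator is also given $\beta$, $d$, and $r_m(1),\dots,r_m(T)$.*

*Proof.* For $0<\tau<\infty$, the lower bound is proved in Appendix B and the upper bound in section 3.3. The cases $\tau=0$ and $\tau=\infty$ follow because the minimax risk is nonincreasing in $T$. ∎

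The angle is $90^\circ$ up to $\tau=8/\pi^2\approx0.81$. It then falls steeply, to about $54^\circ$ at $\tau=1$, $32^\circ$ at $\tau=2$, and $21^\circ$ at $\tau=4$.

From now on $L=\log(N/K)$. For $0<x\le1$ define
$$\phi(x)=x-1-\log x,\qquad \Psi(x)=\int_0^x\sqrt{1/y-1}\,dy,$$
and set $\phi(0)=\infty$. The function $\phi$ is decreasing, and $\Psi(\sin^2\theta)=\theta+\sin\theta\cos\theta$. Let $q_k(v)$ be the sum of squares of the entries of $v$ after the $k$ largest are removed.

*Remark 3.1 (main idea of Theorem 3.1).* The $k$ largest stocks, held in market proportions, have normalized residual variance $q_k(v)$ instead of one. Over $T$ days this supplies about $\frac T2\phi(q_k(v))$ units of log-likelihood. Naming these stocks costs about $kL$ units. In the hardest market each further stock just fails to pay for itself, so $\phi(q_k)$ is linear in $k$ with slope slightly below $2L/T$. The $\ell_1$ norm of this profile is given by $\Psi$, and equating it to $\sqrt K$ gives (4).

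### 3.2. The least favorable capital distribution

Given $x_0\in(0,1)$ and $\delta>0$, define $x_j\in(0,1)$ and $a_j>0$ by
$$\phi(x_j)=\phi(x_0)+j\delta,\qquad a_j^2=x_{j-1}-x_j,\qquad j\ge1.\tag{5}$$
The next lemma is used in both bounds.

**Lemma 3.2.** *For all $j,m\ge1$ the following hold.*

1. *$x_j\le e^{-j\delta}$ and $a_j^2(1-x_{j-1})/x_{j-1}\le\delta$.*
2. *$\Psi(x_0)-\Psi(x_m)\le\sqrt\delta\sum_{j=1}^m a_j\le\Psi(x_0)+\sqrt\delta$.*
3. *If $v\ge0$ and $q_k(v)\ge x_k$ for $0\le k\le m$, then $\|v\|_1\ge\sum_{j=1}^m a_j$.*

*Proof.* The function $g(y)=1/y-1$ is decreasing, and $\int_{x_j}^{x_{j-1}}g=\delta$. Together with $\phi(x)\le-\log x$, this gives part 1.

By Cauchy–Schwarz, $\int_{x_j}^{x_{j-1}}\sqrt g\le\sqrt\delta\,a_j$. For $j\ge2$, part 1 and monotonicity give
$$\sqrt\delta\,a_j\le\frac{\delta}{\sqrt{g(x_{j-1})}}\le\int_{x_{j-1}}^{x_{j-2}}\sqrt g .$$
Summing these inequalities and using $a_1\le1$ proves part 2.

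For part 3, list the nonzero entries of $v$ in decreasing order. There are more than $m$ of them. Redefine $a_i=0$ for $i>m$. All tail sums of $v_i^2-a_i^2$ are nonnegative and $1/v_i$ is nondecreasing, so summation by parts gives $\sum_i(v_i^2-a_i^2)/v_i\ge0$. Therefore
$$\sum_i v_i\ge\sum_i a_i^2/v_i\ge\sum_i(2a_i-v_i).\qquad∎$$

### 3.3. An estimator that attains the bound

Let $n=T-2$. Standardize the residuals of the principal eigenportfolio by
$$\widehat d_i=\|\widehat\Pi Y^*e_i\|/\sqrt n,\qquad Z=\widehat d^{\,-1}Y\widehat\Pi .$$
For a fixed tuning constant $s\in(0,1)$, set
$$\delta=\frac{2(1+s)L}{n},\qquad m=\Big\lceil\frac1{s\delta}\Big\rceil,\qquad\gamma=e^{-2/s}.$$
Write $|u|_0$ for the number of nonzero entries of $u$. Let $\mathcal A$ be the finite set of $u\ge0$ with $|u|_0\le m$ and $\|u\|^2\le1-\gamma$ whose entries are multiples of $1/(L\sqrt m)$. Define
$$\ell(u;Z)=-\log(1-\|u\|^2)-\frac{\|Z^*u\|^2}{n(1-\|u\|^2)},\qquad
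\widehat u\in\arg\max_{u\in\mathcal A}\{\ell(u;Z)-\delta|u|_0\}.\tag{6}$$
The estimate is the long-only portfolio $\widehat w\propto\widehat d^{\,-1}\widehat u$, or any portfolio if $\widehat u=0$.

**Proposition 3.3.** *In the limit of Theorem 3.1 with $0<\tau<\infty$, along every sequence of markets satisfying Conditions 2.1 and 3.1, we have $\max_i|\widehat d_i/d_i-1|=o_P(1)$ and*
$$\phi\big(\sin^2\angle(\widehat u,v)\big)\ \ge\ \max_{0\le k\le m}\big\{\phi(q_k(v)\vee\gamma)-k\delta\big\}-o_P(1).\tag{7}$$

*Proof.* See Appendix C. ∎

*Proof of the upper bound in Theorem 3.1.* We may assume $\tau>8/\pi^2$. Fix $\theta_0\in(\theta(\tau),\pi/2)$ and put $x_0=\sin^2\theta_0$, so that $\Psi(x_0)>\sqrt{2/\tau}$. Choose $s$ so small that
$$\Psi(x_0)-\Psi(e^{-1/s})>\sqrt{2(1+s)/\tau},\qquad 1/s>\phi(x_0)+2 .$$
Form the sequence (5). Since $K\delta\to2(1+s)/\tau$ and $x_m\le e^{-1/s}$, part 2 of Lemma 3.2 gives $\sum_{j\le m}a_j>\sqrt K\ge\|v\|_1$ for large $N$. By part 3, some $k\le m$ has $q_k(v)<x_k$.

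Also $\gamma<x_k$, because for large $N$
$$\phi(x_k)\le\phi(x_0)+1/s+\delta<2/s-1\le\phi(\gamma).$$
The maximum in (7) is therefore at least $\phi(x_k)-k\delta=\phi(x_0)$. This gives $\angle(\widehat u,v)\le\theta_0+o_P(1)$.

The same bound holds for $\angle(d\widehat w,dw)$, since $\|d\widehat d^{\,-1}-I\|=o_P(1)$. The loss is bounded and the sequence of markets was arbitrary, so $\limsup\mathcal R\le\theta_0$. Now let $\theta_0\downarrow\theta(\tau)$. ∎

*Remark 3.2.* Suppose $v$ has at most $K$ nonzero entries. Taking $k=\lfloor K\rfloor$ and $s$ small in (7) makes the angle arbitrarily small for every $\tau>0$. Priors on $K$-sparse vectors therefore cannot prove Theorem 3.1. The obstruction comes from the long tail of small companies.

## 4. Summary and conclusions

In a concentrated Gaussian market with a bounded, nondegenerate residual spectrum, returns identify relative capitalizations as well as betas. When $T$ is proportional to $N$, the optimal angle has order $\sqrt{K/N}$. Under Condition 3.1, worst-case recovery begins at $T\sim(8/\pi^2)K\log(N/K)$, and (4) gives the error beyond that point. At this scale, using the principal eigenportfolio in place of the true index costs nothing asymptotically.

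These are statements about model (1), and we have not tested them on market data. Inequality (2) is a testable consequence of its hypotheses. We do not claim that (3) or (6) can be computed efficiently. The results of Kelner et al. (2024) suggest that polynomial-time methods need longer windows.

## Appendix A. Proof of Theorem 2.1

We use three standard facts. Here $G$ is an $N\times n$ matrix of independent standard normals and $y>0$.

**(F1)** $\mathbb P(|\chi_n^2/n-1|>y)\le2e^{-ny^2/8}$ for $y<1$.

**(F2)** $\|G\|\le\sqrt N+\sqrt n+y$ with probability at least $1-e^{-y^2/2}$. If $n>N$, the least singular value is at least $\sqrt n-\sqrt N-y$ with the same probability bound (Davidson and Szarek (2001)).

**(F3)** Let $\omega(S)=\mathbb E\sup_{x\in S}g^*x$ for a standard normal vector $g$. If $S$ lies in the unit sphere, then $\inf_{x\in S}\|G^*x\|\ge\sqrt{n-1}-\omega(S)-y$ with probability at least $1-e^{-y^2/2}$ (Gordon (1988)). For $1\le k\le N$, the set $S_k=\{x:\|x\|\le1,\ \|x\|_1^2\le k\}$ has $\omega(S_k)\le C\sqrt{k\log(2N/k)}$ (Plan and Vershynin (2013)).

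Let $f\in\mathbb R^T$ be the demeaned market returns and $\epsilon$ the $N\times T$ residual matrix, so that $Y=\beta f^*+\epsilon\Pi_0$. The projection $\Pi=\Pi_0-ff^*/\|f\|^2$ has rank $n=T-2$ and is independent of $\epsilon$.

**Lemma A.1.** *Under Condition 2.1, if $\log N=o(T)$ and $T=O(N)$, then $\|\widehat\Pi f\|=O_P(1)$ and $\|\widehat\Pi-\Pi\|=O_P(T^{-1/2})$.*

*Proof.* By (F1), all $h_i$ lie between two positive constants with probability tending to one. By (F2), $\|\epsilon\|=O_P(\sqrt N)$.

The norm $\|R\widehat\Pi\|$ is the second singular value of $R$. It is at most $\|h^{-1}\epsilon\|$, since $h^{-1}\beta f^*$ has rank one. Thus
$$\|h^{-1}\beta\|\,\|\widehat\Pi f\|=\|(R-h^{-1}\epsilon)\widehat\Pi\|\le2\|h^{-1}\epsilon\|,$$
which proves the first claim. The second follows from $\|\widehat\Pi-\Pi\|=\|\widehat\Pi f\|/\|f\|$ and (F1). ∎

*Part 1.* Put $\bar w=w/\|w\|$. By Lemma A.1, uniformly over the feasible set in (3),
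$$\|\widehat\Pi Y^*u-\Pi\epsilon^*u\|\le|\beta^*u|\,\|\widehat\Pi f\|+\|\widehat\Pi-\Pi\|\,\|\epsilon\|=O_P(\sqrt K).$$
Since $\bar w$ is feasible and $\epsilon^*\bar w=0$, it follows that $\|\Pi\epsilon^*u^\circ\|=O_P(\sqrt K)$. The vector $z=u^\circ-(\bar w^*u^\circ)\bar w$ therefore satisfies
$$\|z\|=\sin\angle(u^\circ,w),\qquad\|z\|_1\le2\sqrt K,\qquad\|\Pi\epsilon^*z\|=O_P(\sqrt K).$$

For $c>0$, let $S$ consist of the vectors $\Omega^{1/2}x/\|\Omega^{1/2}x\|$ with $0\neq x\perp w$ and $\|x\|_1^2\le cN\|x\|^2$. Then $S\subset\sqrt\kappa\,\Omega^{1/2}S_{cN}$. The Sudakov–Fernique inequality gives $\omega(S)\le\kappa\,\omega(S_{cN})$, which is at most $\sqrt n/4$ for a small constant $c$.

By (F3), with probability tending to one, $\|\Pi\epsilon^*x\|\ge\frac12\sqrt{n/\kappa}\,\|x\|$ for all such $x$. If this applies to $z$, then $\|z\|=O_P(\sqrt{K/n})$. Otherwise $\|z\|^2\le4K/(cN)$. This proves the bound for $u^\circ$.

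For the principal eigenportfolio, $\|R\|\ge\|h^{-1}\beta\|\|f\|-\|h^{-1}\epsilon\|$ gives $1/\lambda_1=O_P(1/N)$. Since $\lambda_1(U^1_i)^2\le\widehat\rho_{ii}=1$, we have $\|U^1\|_\infty=O_P(N^{-1/2})$. With $\|\bar w\|_1\le\sqrt K$, this gives $\cos\angle(h^{-1}U^1,w)=O_P(\sqrt{K/N})$.

*Part 2.* When $\eta<1$, (F2) gives constants $c,C>0$ such that the sample covariance satisfies $c\Sigma\preceq\widehat\Sigma\preceq C\Sigma$ with probability tending to one. The vector $u=h^{-1}U^N$ minimizes $u^*\widehat\Sigma u/\|hu\|^2$. Hence $u^*\Sigma u/\|u\|^2=O_P(K/N)$ by (2). The claim follows from
$$u^*\Sigma u\ge u^*\Omega u\ge\kappa^{-1}\|u\|^2\sin^2\angle(u,w).$$

*Part 3.* Let $w$ be uniform on $k=\lfloor K\rfloor$ stocks, with $\beta=\mathbf 1$, $r_m\sim\mathcal N(r_0,1)$, and $\Omega=I-\bar w\bar w^*$. Let $\zeta$ have entries of equal size and alternating sign on $2\lfloor k/2\rfloor$ of these stocks, zero elsewhere, and norm $1/(2\sqrt N)$.

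Then $\zeta$ is orthogonal to $w$ and $\mathbf 1$. The portfolio $w'=w+\zeta$ is nonnegative, has $\|w'\|^{-2}\le K$, and makes the stated angle with $w$. Regressing the same returns on $(w')^*r$, which has variance $1+\|\zeta\|^2$, gives (1) with
$$\beta'=\frac{\mathbf 1+\zeta}{1+\|\zeta\|^2},\qquad
\Omega'=\Omega+\frac{(\|\zeta\|^2\mathbf 1\mathbf 1^*-\zeta\zeta^*)-(\mathbf 1\zeta^*+\zeta\mathbf 1^*)}{1+\|\zeta\|^2}.$$
The two matrices in parentheses have norms $1/4$ and $1/2$. So $\Omega'$, which annihilates $w'$, has $N-1$ eigenvalues in $[1/4,7/4]$. Both markets satisfy Condition 2.1. ∎

## Appendix B. Proof of the lower bound in Theorem 3.1

Fix $\tau\in(0,\infty)$ and $\theta_0\in(0,\theta(\tau))$, and put $x_0=\sin^2\theta_0$. Choose $s\in(0,1)$ with
$$\Psi(x_0)^2<\frac{2(1-s)}{(1+s)\tau}.\tag{8}$$
In this appendix set
$$T'=\lceil(1+s)T\rceil,\quad\delta=\frac{2(1-s)L}{T'},\quad J=\Big\lceil\frac{2L}\delta\Big\rceil,\quad B=\Big\lfloor\frac N{4J}\Big\rfloor,\quad p=\Big\lfloor\frac N6\Big\rfloor,$$
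and define $x_j,a_j$ by (5). Then $K\delta$ tends to the right side of (8), and
$$J=O(T),\qquad T'=o(p),\qquad\log B=L-o(L),\qquad x_J\le(K/N)^2 .$$

**The prior.** Choose disjoint groups of stocks: one group of $N_0=\lceil b_N^{-2}\rceil=o(K)$ stocks, $J$ blocks of $B$ stocks, and $p$ triples. Independently draw a uniform index $I_j$ from each block and a uniform angle $\psi_l$ for each triple.

Let $\xi$ be the unit vector supported on the triples with entries
$$\sqrt{2/(3p)}\,\cos(\psi_l+2\pi i/3),\qquad i=0,1,2,$$
on triple $l$. Let $v^0$ be the deterministic vector equal to $\sqrt{(1-x_0-2x_J)/N_0}$ on the first group, $\sqrt{2x_J/(3p)}$ on the triples, and zero elsewhere. Set
$$v=v^0+\sum_{j=1}^Ja_je_{I_j}+\sqrt{x_J}\,\xi .\tag{9}$$
The continuous last term is needed because a null vector drawn from a finite set could be identified from one day of residuals.

The terms in (9) are orthogonal and $\|v^0\|^2=1-x_0$, so $\|v\|=1$. Also $v\ge0$. By Lemma 3.2 and (8), for large $N$,
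$$\|v\|_1\le\sqrt{N_0}+\Psi(x_0)/\sqrt\delta+1+\sqrt{6px_J}\le\sqrt K .$$
Moreover $a_j^2\le\delta/(1-x_0)=O(1/K)$, so $\|v\|_\infty\le b_N$.

Take $w=v/\|v\|_1$, $d=I$, $\beta=\mathbf 1$, and $r_m\sim\mathcal N(r_0,1)$. This market satisfies both conditions. The index returns are independent of $v$ and of the residuals. It therefore suffices to consider randomized estimators that observe the residuals exactly.

Let $X$ be the matrix of residuals over $T'$ days, and let $P$ be its law averaged over the prior. Let $Q$ be the law with independent $\mathcal N(0,I-v^0(v^0)^*)$ columns. Write $D$ for Kullback–Leibler divergence.

**Lemma B.1.** $D(P\|Q)=o(T)$.

*Proof.* Decompose $\mathbb R^N$ orthogonally as $\mathcal H_0\oplus\dots\oplus\mathcal H_{J+1}$. For $1\le j\le J$, $\mathcal H_j$ is spanned by block $j$. The space $\mathcal H_{J+1}$ consists of vectors supported on the triples that sum to zero on each triple. The remaining space $\mathcal H_0$ contains $v^0$.

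Let $X_j$ be the component of $X$ in $\mathcal H_j$. Then $X_0$ has the same law under $P$ and $Q$. Under $Q$ all components are independent, and for $j\ge1$ the law $Q_j$ of $X_j$ is standard normal.

Let $\mathcal F_j$ be generated by $X_0,\dots,X_j$ and $I_1,\dots,I_j$. The chain rule and convexity give
$$D(P\|Q)\le\sum_{j=1}^{J+1}D_j,\qquad D_j=\mathbb E\,D(P_{X_j|\mathcal F_{j-1}}\|Q_j).\tag{10}$$

Fix $j$ and write $x=x_{j-1}$. Split $v=v_-+v_+$, where $v_-$ is the component in $\mathcal H_0\oplus\dots\oplus\mathcal H_{j-1}$, so that $\|v_+\|^2=x$. Given $v$, the law of $(X_0,\dots,X_{j-1})$ depends only on $v_-$. Hence $v_+$ is independent of $\mathcal F_{j-1}$.

The vector $y=-X^*v_-$ is $\mathcal F_{j-1}$-measurable and has law $\mathcal N(0,x(1-x)I)$. By Gaussian conditioning, given $v$ and $\mathcal F_{j-1}$, the remaining parts of the columns are independent with laws
$$\mathcal N\big(v_+y_t/x,\ I-v_+v_+^*/x\big).\tag{11}$$

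*The blocks $j\le J$.* Put $\alpha=a_j^2/x$. By (11), row $I_j$ of $X_j$ has law $\mathcal N(a_jy/x,(1-\alpha)I)$, and the other rows are independent standard normal vectors. Let $\Lambda$ be the density of this law relative to the standard normal law.

The conditional density of $X_j$ relative to $Q_j$ is the average of $\Lambda$ over the $B$ rows. Let $\Lambda_\star$ be the value of $\Lambda$ at row $I_j$. Jensen's inequality applied to the other rows, followed by $\log(1+z)\le z^s/s$, gives
$$D_j\le\mathbb E\log(1+\Lambda_\star/B)\le s^{-1}B^{-s}\,\mathbb E\Lambda_\star^s .$$
Integrating first over that row and then over $y$ yields
$$\mathbb E\Lambda_\star^s=\Big[(1-\alpha)^s\big(1+s\alpha-s(1+s)\alpha(1-x)\big)\Big]^{-T'/2}.$$

By Lemma 3.2, $\alpha(1-x)\le\delta$ and $\alpha\le\delta/(1-x_0)\to0$. So, uniformly in $j$,
$$\log\mathbb E\Lambda_\star^s\le\tfrac{T'}2\big(s(1+s)\delta+O(\delta^2)\big)=s(1-s^2)L+o(L).$$
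Thus $D_j\le s^{-1}e^{-s^3L+o(L)}\to0$ uniformly. Since $J=O(T)$, these terms sum to $o(T)$.

*The last component.* Put $z=y/\sqrt{x_J}\sim\mathcal N(0,(1-x_J)I)$. By (11), the columns of $X_{J+1}$ have conditional laws $\mathcal N(z_t\xi,I-\xi\xi^*)$.

To obtain densities, replace $X_{J+1}$ by $cX_{J+1}+\sqrt{1-c^2}\,G$, where $0<c<1$ and $G$ is an independent standard normal matrix. By Mehler's formula, column $t$ then has density
$$M_\xi(g)=\sum_{k\ge0}c^k\,\mathrm H_k(\xi^*g)\,\mathrm H_k(z_t)$$
relative to the standard normal law, where the $\mathrm H_k$ are the orthonormal Hermite polynomials. For an independent copy $\xi'$ of $\xi$,
$$0\le\mathbb E_g[M_\xi(g)M_{\xi'}(g)]=\sum_{k\ge0}(c^2\xi^*\xi')^k\,\mathrm H_k(z_t)^2 .$$
The density of $z_t$ is at most $(1-x_J)^{-1/2}$ times the standard normal density. The mean of this expression over $z_t$ is therefore at most $(1-x_J)^{-1/2}(1-c^2\xi^*\xi')^{-1}$.

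A divergence is at most the logarithm of the second moment of the density. Also $(1-c^2\xi^*\xi')^{-T'}\le1+(1-\xi^*\xi')^{-T'}$. Applying Jensen's inequality over $z$, and then letting $c\uparrow1$ by lower semicontinuity of divergence, we obtain
$$D_{J+1}\le-\tfrac{T'}2\log(1-x_J)+\log\big(1+\mathbb E(1-\xi^*\xi')^{-T'}\big).$$

Now $1-\xi^*\xi'=p^{-1}\sum_l2\sin^2((\psi_l-\psi'_l)/2)$. Replacing each leading factor 2 by an independent $\chi_2^2$ variable, which has mean 2, turns this quantity into $\chi_p^2/p$. Conditional Jensen gives
$$\mathbb E(1-\xi^*\xi')^{-T'}\le\mathbb E(\chi_p^2/p)^{-T'}=\prod_{i=1}^{T'}\frac p{p-2i}=e^{o(T)} .$$
Hence $D_{J+1}=o(T)$, and (10) proves the lemma. ∎

**From divergence to estimation.** Let $\widehat v$ be a unit vector computed from the first $T$ columns. Any independent randomization can be added to both $P$ and $Q$ without changing their divergence. Choose a unit vector $\widehat g\perp v^0$ such that $\widehat v\in\mathrm{span}(v^0,\widehat g)$, and put $\nu=\mathbb E(\widehat g^*v)^2$.

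Consider the inner products of $\widehat g$ with the last $T'-T$ columns. Under $Q$ they are independent standard normals. Under $P$ each has second moment $1-\nu$. The normal law maximizes entropy for a given second moment, so data processing gives
$$\tfrac12(T'-T)\,\phi(1-\nu)\le D(P\|Q)=o(T).$$
Since $T'-T\ge sT$, we conclude that $\nu\to0$. Therefore
$$|\widehat v^*v|\le\|v^0\|+|\widehat g^*v|=\cos\theta_0+o_P(1).$$
For every sequence of estimators, the Bayes risk thus has lower limit at least $\theta_0$. Letting $\theta_0\uparrow\theta(\tau)$ completes the proof. ∎

## Appendix C. Proof of Proposition 3.3

Here $m\asymp K$, $n\asymp KL=o(N)$, and $\log N=L+\log K=o(n)$. In particular, Lemma A.1 applies.

**Step 1: removing the market and the scales.** For a matrix $A$ with $N$ rows, put
$$\|A\|_{(m)}=\sup\{\|A^*u\|:\|u\|\le1,\ |u|_0\le m\}.$$
Write $X=d^{-1}\epsilon=(I-vv^*)G_0$, with $G_0$ standard normal and independent of the market returns. By (F2) and a union bound over supports, $\|G_0\|_{(m)}=O_P(\sqrt n)$. Hence
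$$\|X\|_{(m)}\le\|G_0\|_{(m)}+\|G_0^*v\|=O_P(\sqrt n).$$

We have
$$d^{-1}Y\widehat\Pi-X\Pi=d^{-1}\beta(\widehat\Pi f)^*+X(\widehat\Pi-\Pi).$$
By Lemma A.1, this matrix has $\|\cdot\|_{(m)}$ norm $O_P(\sqrt m)=o_P(\sqrt n)$.

Row $i$ of $X\Pi$ has squared norm distributed as $(1-v_i^2)\chi_n^2$, and $\|v\|_\infty\to0$. So (F1) gives $\max_i|\widehat d_i/d_i-1|=o_P(1)$. Diagonal scaling preserves supports, and it follows that $\|Z-X\Pi\|_{(m)}=o_P(\sqrt n)$.

Write $\Pi=OO^*$, where $O$ has $n$ orthonormal columns and depends only on $f$. Then $G=G_0O$ is standard normal.

Let $H$ index the $\lceil K\sqrt L\rceil$ largest entries of $v$, and let a subscript $H$ set all other entries to zero. Then $m\le|H|=o(n)$ for large $N$, and $\|v-v_H\|^2\le K/|H|\to0$. Put
$$v'=v_H/\|v_H\|,\qquad W=(I-v'(v')^*)G .$$
The matrix $vv^*-v'(v')^*$ has rank at most two and norm $o(1)$, so $\|XO-W\|=o_P(\sqrt n)$. Since $1-\|u\|^2\ge\gamma$ on $\mathcal A$,
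$$\sup_{u\in\mathcal A}|\ell(u;Z)-\ell(u;W)|=o_P(1).\tag{12}$$

**Step 2: few stocks outside $H$ are selected.** Let $\mathcal A_j$ contain the $u\in\mathcal A$ with exactly $j$ nonzero entries outside $H$. The integer vector $L\sqrt m\,u$ has sum at most $Lm$, so each support carries at most $(e(L+1))^m$ candidates. Also $\binom Nj\le e^{jL+K}$. Thus, uniformly in $j\le m$,
$$|\mathcal A_j|\le2^{|H|}\,e^{jL+K}\,(e(L+1))^m=e^{jL+o(n)}.\tag{13}$$

The function $e^{n\ell(u;\cdot)/2}$ is the density of $n$ independent $\mathcal N(0,I-uu^*)$ columns relative to standard normal columns. Integrating out the rows outside $H$ leaves the density for $u_H$. Those rows of $W$ are standard normal and independent of the rows in $H$. Therefore
$$\mathbb E\exp\Big\{\frac n2\big(\ell(u;W)-\ell(u_H;W)\big)\Big\}=1 .$$
By Markov's inequality and (13), with probability tending to one,
$$\ell(u;W)-\ell(u_H;W)\le 2jL/n+o(1)\qquad\text{for all }j\le m,\ u\in\mathcal A_j .$$

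Define $\widehat\jmath$ by $\widehat u\in\mathcal A_{\widehat\jmath}$. Since $\widehat u_H\in\mathcal A$, optimality in (6) and (12) give
$$\delta\widehat\jmath\le2\widehat\jmath L/n+o_P(1).$$
As $\delta=2(1+s)L/n$, this implies $\widehat\jmath L/n=o_P(1)$.

**Step 3: evaluating the likelihood.** Choose a deterministic sequence $j_N=o(n/L)$ with $\mathbb P(\widehat\jmath\le j_N)\to1$. By (13), the set $\mathcal A'=\bigcup_{j\le j_N}\mathcal A_j$ has $e^{o(n)}$ elements.

For fixed $u$, the variable $\|W^*u\|^2$ is distributed as $(\|u\|^2-(u^*v')^2)\chi_n^2$. By (F1), a union bound, and (12), uniformly on $\mathcal A'$,
$$\ell(u;Z)=F(u)+o_P(1),\qquad F(u)=-\log(1-\|u\|^2)-\frac{\|u\|^2-(u^*v)^2}{1-\|u\|^2}.$$
With $x=1-\|u\|^2$ and $S=\sin^2\angle(u,v)$,
$$F(u)=-\log x-S(1-x)/x\le\phi(S),\tag{14}$$
because the middle expression is largest at $x=S$.

For $1\le k\le m$, keep the $k$ largest entries of $v$ and rescale to squared norm $1-x$, where $x=q_k(v)\vee\gamma$. This vector has $S=q_k(v)\le x$, so its value of $F$ is at least $\phi(x)$.

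Rounding its entries down to the grid moves it by at most $1/L$ and produces an element of $\mathcal A_0$. This changes $F$ by $o(1)$, since $F$ is Lipschitz on $\{\|u\|^2\le1-\gamma\}$ with a constant depending only on $\gamma$. For $k=0$ use $u=0$.

Optimality in (6) now gives
$$F(\widehat u)\ge\max_{0\le k\le m}\{\phi(q_k(v)\vee\gamma)-k\delta\}-o_P(1).$$
Together with (14), this proves (7). ∎
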